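# Separation between Generators Trained against Fixed-Kernel and Feature-Learning Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-kernel ($\mathcal F_2$) discriminators are known to be much weaker than feature-learning ($\mathcal F_1$) discriminators on specially constructed pairs of distributions. We ask whether training a generator ever produces such a pair. For a simple class of high-dimensional targets, we show that it always does. The targets consist of one signal coordinate and isotropic noise on $\mathbb S^{d-1}$, and the generator consists of $n<d$ free particles. Every local minimizer of the ReLU $\mathcal F_2$ integral probability metric (IPM) is at $\mathcal F_1$ distance at least $1/\mathrm{polylog}(n)$ from the target. Training against $\mathcal F_1$ gives $O(n^{-1/2})$, and so does independent sampling. The same lower bound holds for minimizers of the energy distance, known as support points. Thus, optimizing a fixed-kernel loss to convergence can create an error that a single neuron detects.

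## 1 Introduction

An implicit generative model is trained by minimizing a probability metric between its output and a target, and the metric is determined by a class of discriminators. Discriminators with learned features give better samples in practice than those with a fixed kernel (Li et al., 2017). To explain this, Domingo-Enrich and Mroueh (2021) compared the IPMs of two spaces of infinitely wide two-layer networks: $\mathcal F_1$, where the first layer is free, and $\mathcal F_2$, where it is frozen. They used Legendre harmonics to build pairs of distributions whose $\mathcal F_2$ IPM is exponentially smaller than their $\mathcal F_1$ IPM.

Such pairs show that there are errors which a fixed kernel barely penalizes. They do not show that a trained generator makes these errors. Indeed, quantization theory points the other way, since in fixed dimension kernel-optimal point sets often beat independent samples. We therefore study the minimizers themselves, for the simplest generator of finite capacity: the uniform measure on $n$ free particles. Our contributions are:

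(i) For every target made of a bounded signal coordinate, with density bounded below, and isotropic noise in dimension $d>n$, we prove that **every local minimizer** of the $\mathcal F_2$ IPM has $\mathcal F_1$ error at least $1/\mathrm{polylog}(n)$. Minimizers of the $\mathcal F_1$ IPM and independent samples have error $O(n^{-1/2})$.

(ii) We show that the logarithmic scale is the correct one. Global minimizers of the $\mathcal F_2$ IPM have error $(\log n)^{-\Theta(1)}$ both in the $\mathcal F_1$ IPM and in the max-sliced Wasserstein distance. Their $\mathcal F_2$ loss improves on independent sampling by only a constant factor.

(iii) We prove the same results for the energy distance.

No high frequencies are planted in the target, and the conclusion covers global optima. The defect is produced by the loss itself.

## 2 Related work

The spaces $\mathcal F_1$ and $\mathcal F_2$ were studied by Bach (2017). Their IPMs were separated on spheres by Domingo-Enrich and Mroueh (2021) and on $\mathbb R^d$ by Domingo-Enrich (2022). Dogariu and Bruna (2026) obtain separations for related transport distances. These results compare two metrics on pairs chosen by the authors. Arora et al. (2017) and Chen et al. (2022) show that there exist poor generators with nearly optimal adversarial loss. In our setting good generators of the same size exist, and no minimizer is among them.

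Kernel-optimal point sets have mostly been studied with $d$ fixed and $n\to\infty$. Mak and Joseph (2018), Xu et al. (2022) and Colasanto et al. (2026) prove rates faster than Monte Carlo in the kernel metric. Marzo and Mas (2021) bound the cap discrepancy of Riesz energy minimizers. Chen et al. (2025) prove super-convergence for stationary points of the maximum mean discrepancy, and Logarajah et al. (2026) give conditions under which all local minima are accurate for the weighted one-dimensional Gaussian problem. We know of no earlier lower bound of our type. The high dimension is essential: for fixed $d$, Proposition 6 of Bach (2017) implies that global $\mathcal F_2$ minimizers have polynomially small $\mathcal F_1$ error.

Several ideas in our proofs have precedents. The diagonal of a high-dimensional kernel matrix acts as a separate term (El Karoui, 2010), and a finite-particle bias causes the variance collapse of Stein variational gradient descent (Ba et al., 2022). Analyticity leads to a logarithmic resolution in nonparametric maximum likelihood (Polyanskiy and Wu, 2020). We pass from local minimizers to a convex problem over Gram matrices as in Burer and Monteiro (2005), and our test functions are built from hyperbolic Fekete points (Tsuji, 1959). The upper bound in Proposition 1 is the polynomial approximation argument of Goel et al. (2017).

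## 3 Framework

### 3.1 Notation

We write $e$ for the last basis vector of $\mathbb R^d$, $\sigma(u)=(u)_+$ for the ReLU, and $\tau$ for the uniform probability measure on $\mathbb S^d$. The 1-Wasserstein distance on $\mathbb R$ is $\mathcal W_1$. The max-sliced distance $\overline{\mathcal W}_{1,1}$ is the largest $\mathcal W_1$ distance between corresponding one-dimensional projections. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters $r,c_0$ of Section 4. In particular, they never depend on $n$ or $d$.

### 3.2 The $\mathcal F_1$ and $\mathcal F_2$ IPMs

We use networks with a bias term, for which both IPMs are distances (Domingo-Enrich and Mroueh, 2021, Theorem 1). For $\mu,\nu\in\mathcal P(\mathbb S^{d-1})$, they are given by
$$d_{\mathcal F_1}(\mu,\nu)=\sup_{\theta\in\mathbb S^d}\Big|\int\sigma(\langle\theta,(x,1)\rangle)\,d(\mu-\nu)(x)\Big|,$$
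$$d^2_{\mathcal F_2}(\mu,\nu)=\int_{\mathbb S^d}\Big(\int\sigma(\langle\theta,(x,1)\rangle)\,d(\mu-\nu)(x)\Big)^2d\tau(\theta).$$
By the arc-cosine formula (Cho and Saul, 2009), the kernel of $\mathcal F_2$ is $\kappa_{\rm R}(\langle x,x'\rangle)/(2\pi(d+1))$, where
$$\kappa_{\rm R}(u)=2\sqrt{1-v^2}+2v(\pi-\arccos v),\qquad v=\frac{1+u}{2}.$$

### 3.3 Particle generators

A configuration $\mathbf x=(x_1,\dots,x_n)\in(\mathbb S^{d-1})^n$ generates the measure $\mu_{\mathbf x}=\frac1n\sum_i\delta_{x_i}$. Given a kernel profile $\kappa$ and a target $\nu$, its loss is
$$\mathcal E_\kappa(\mathbf x)=\iint\kappa(\langle x,x'\rangle)\,d(\mu_{\mathbf x}-\nu)(x)\,d(\mu_{\mathbf x}-\nu)(x').$$
Thus $\mathcal E_{\kappa_{\rm R}}(\mathbf x)=2\pi(d+1)\,d^2_{\mathcal F_2}(\mu_{\mathbf x},\nu)$.

We call $\mathbf x$ **$\kappa$-trained** if it is a local minimizer of $\mathcal E_\kappa$ on $(\mathbb S^{d-1})^n$, or if $\mathcal E_\kappa(\mathbf x)\le\min\mathcal E_\kappa+n^{-5}$. The second alternative allows for optimization to finite accuracy.

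## 4 Separation between $\mathcal F_1$-trained and $\mathcal F_2$-trained generators

**The target $\nu_d$.** Fix $0<r<1$ and $c_0>0$. Let $\rho$ be a probability measure on $I=[-r,r]$ with $\rho\ge c_0\,dt$ on $I$. For example, $\rho$ may be uniform or a truncated Gaussian. We let $\nu_d$ be the law of
$$Te+\sqrt{1-T^2}\,\xi,$$
where $T\sim\rho$ and, independently, $\xi$ is uniform on the unit sphere of $e^\perp$. The signal marginal of a configuration is $\rho_{\mathbf x}=\frac1n\sum_i\delta_{t_i}$, where $t_i=\langle x_i,e\rangle$. The particles may lie anywhere on the sphere.

The following two results are proved in Appendix D.

**Theorem 1.** *Let $d>n\ge2$, and let the target be $\nu_d$.*

*(a) Every $\kappa_{\rm R}$-trained configuration, and in particular every local minimizer of the $\mathcal F_2$ IPM, satisfies*
$$\mathcal W_1(\rho_{\mathbf x},\rho)\ge\frac{c}{(\log n)^{21}},\qquad d_{\mathcal F_1}(\mu_{\mathbf x},\nu_d)\ge\frac{c}{(\log n)^{42}}.\tag{1}$$

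*(b) Every global minimizer of the $\mathcal F_1$ IPM satisfies $d_{\mathcal F_1}(\mu_{\mathbf x},\nu_d)\le4\sqrt{2/n}$. The same bound holds in expectation for $n$ independent samples from $\nu_d$.*

Hence $O(\epsilon^{-2})$ particles trained against $\mathcal F_1$ reach $\mathcal F_1$ accuracy $\epsilon$. For small $\epsilon$, training against $\mathcal F_2$ requires at least $\min\{d,\exp(c\epsilon^{-1/42})\}$ particles. The gap does not come from evaluating one of the generators in its own metric, since independent samples achieve the same rate. If an optimizer starts from true samples and converges to a local minimizer of the $\mathcal F_2$ IPM, it raises their $\mathcal F_1$ error from $O(n^{-1/2})$ to $1/\mathrm{polylog}(n)$.

**Proposition 1.** *Let $d>n\ge C$ and $\kappa=\kappa_{\rm R}$. Independent samples have expected loss at most $C/n$. Every global minimizer of $\mathcal E_\kappa$ satisfies*
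$$\mathcal E_\kappa(\mathbf x)\asymp\frac1n,\qquad d_{\mathcal F_1}(\mu_{\mathbf x},\nu_d)\le\overline{\mathcal W}_{1,1}(\mu_{\mathbf x},\nu_d)\le\frac{C}{\log n}.$$

**Idea of the proof.** At a local minimizer, the noise components of the particles are almost orthogonal. Distinct particles therefore interact mainly through $\kappa(t_it_j)$, which is analytic even though the ReLU kernel is not smooth. The small correlations that remain add up to a force of order one. If $\rho_{\mathbf x}$ were close to $\rho$, the balance of forces would give
$$n\int t'\kappa'(tt')\,d(\rho_{\mathbf x}-\rho)(t')=t(1-t^2)\kappa''(t^2)+\text{a regular term}+O\Big(\frac{\mathrm{polylog}\,n}{n}\Big),\qquad t\in I.$$
The first term on the right is singular at $t=\pm1$. Its singularity is the one that a total of $-\sqrt2$ particles at the poles $\pm e$ would produce. An error of order $1/n$ on $I$ is just small enough to recover this number by rational extrapolation, and a number of particles cannot be negative.

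## 5 Separation between support points and independent samples

The profile $\kappa_{\rm E}(u)=-2\sqrt{1-u}$ gives the kernel $-\sqrt2\,\|x-x'\|$ on the sphere. Its loss is a multiple of the energy distance, whose minimizers are the support points of Mak and Joseph (2018), here constrained to the sphere.

**Theorem 2.** *Let $d>n\ge2$. Every $\kappa_{\rm E}$-trained configuration for the target $\nu_d$ satisfies (1). Proposition 1 also holds with $\kappa=\kappa_{\rm E}$.*

Independent samples have $\mathbb E\,\mathcal W_1(\rho_{\mathbf x},\rho)=O(n^{-1/2})$. So in high dimension, support points approximate the one informative marginal of the target exponentially more slowly than Monte Carlo does.

The proof is in Appendix E. This time the balance of forces calls for $1/\sqrt2$ particles at the poles. The sign is admissible, and the contradiction comes from the fact that particles are indivisible.

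## 6 Conclusions and discussion

We have shown that the gap between the $\mathcal F_1$ and $\mathcal F_2$ IPMs appears in the output of training. Optimization lowers the fixed-kernel loss by at most a constant factor compared with independent samples, while it distorts a marginal by an inverse polylogarithmic amount.

The results are asymptotic. We have not optimized the exponents in (1), and the bounds are not numerically informative at practical values of $n$. The proofs use equal weights, particles on the sphere, rotational symmetry of the target around $e$, and $d>n$. Two questions remain open: the exact power of $\log n$, and how large $n$ must be relative to $d$ for the effect to disappear.

## A Preliminaries on the kernels and the target

In Appendices A–C, $\kappa$ is either $\kappa_{\rm R}$ or $\kappa_{\rm E}$, $d>n$, and $n$ is sufficiently large in terms of $r$ and $c_0$. We set
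$$L=\log n,\qquad r_1=\frac{1+r}{2},\qquad J=[0,r^2].$$

The derivatives of the two profiles are
$$\kappa_{\rm R}'(u)=\frac\pi2+\arcsin\frac{1+u}2,\qquad\kappa_{\rm R}''(u)=\frac1{\sqrt{(1-u)(3+u)}},\qquad\kappa_{\rm E}'(u)=\frac1{\sqrt{1-u}}.$$
Both profiles are continuous on $[-1,1]$ and holomorphic in the unit disc. On $(-1,1)$ they satisfy
$$\kappa(u)=\sum_{j\ge0}\kappa_ju^j\ \text{ with }\kappa_j\ge C^{-j}\ (j\ge1),\qquad\kappa''\ge c,\qquad0\le\kappa'(u)\le\frac C{\sqrt{1-u}}.\tag{2}$$
For $\kappa_{\rm R}$, the bound on the coefficients follows from $\kappa_{\rm R}''(u)=\frac12\sum_l\binom{2l}l16^{-l}(1+u)^{2l}$. Since $\sum_{j\ge1}\kappa_j=\kappa(1)-\kappa(0)$, each profile is bounded in the disc.

We will use the two functions
$$g(w)=\frac{\kappa'(\sqrt w)-\kappa'(-\sqrt w)}{2\sqrt w},\qquad Q(w)=(1-w)\kappa''(w).$$
The function $g$ is holomorphic on $\mathbb C\setminus[1,\infty)$, is $O(|w|^{-1/3})$ at infinity, and is $O(|w-1|^{-1/2})$ near $1$. Cauchy's formula gives
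$$g(w)=\frac1\pi\int_1^\infty\frac{\omega(y)}{y-w}\,dy,\qquad\omega(y)=\operatorname{Im}g(y+i0).\tag{3}$$
For $y>1$, the boundary values are
$$\omega_{\rm R}(y)=\frac{\operatorname{arccosh}\frac{\sqrt y+1}2+\mathbf 1_{y>9}\operatorname{arccosh}\frac{\sqrt y-1}2}{2\sqrt y},\qquad\operatorname{Im}Q_{\rm R}(y+i0)=-\sqrt{\frac{y-1}{y+3}},\tag{4}$$
$$\omega_{\rm E}(y)=\frac{\sqrt{\sqrt y+1}}{2\sqrt y\,\sqrt{y-1}},\qquad\operatorname{Im}Q_{\rm E}(y+i0)=\frac1{2\sqrt{y-1}}.\tag{5}$$
In both cases $\omega\ge0$.

**Lemma 1.** *Let $F$ be a vector-valued function that is holomorphic near $\{|t|\le r_1\}$, real on the real axis, and of Euclidean norm at most $n^2$ on this disc. For $I'\in\{I,J\}$, put $[F]_{I'}=\max_{I'}\|F\|+n^{-2}$. Then*
$$\max_{I'}\|F'\|\le CL^2[F]_{I'},\qquad\max_{I'}\|F''\|\le CL^4[F]_{I'}.$$
*Moreover, there is a partition of $I$ into equal cells of length $h\asymp L^{-2}$, independent of $F$, such that every finite set $\mathcal T\subset I$ meeting all the cells satisfies*
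$$[F]_I\le2\max_{\mathcal T}\|F\|+2n^{-2}.\tag{6}$$

*Proof.* By Cauchy's estimates, a Taylor polynomial of degree $O(L)$ approximates $F$ and its first two derivatives within $n^{-2}$ on $I$. Markov's inequality states that $\max_{I'}|p'|\le2(\deg p)^2|I'|^{-1}\max_{I'}|p|$ for a real polynomial $p$. Applying it to each scalar projection of the Taylor polynomial, and to the derivative of that projection, gives the two derivative bounds. Now choose $h$ with $CL^2h\le1/2$. Then $\max_I\|F\|\le\max_{\mathcal T}\|F\|+[F]_I/2$, which gives (6). ∎

By symmetry, $\int\kappa(\langle x,x'\rangle)\,d\nu_d(x')=U(\langle x,e\rangle)$ for some function $U$. Hence
$$n^2\mathcal E_\kappa(\mathbf x)=\sum_{i\ne j}\kappa(\langle x_i,x_j\rangle)-2n\sum_iU(t_i)+\text{const}.\tag{7}$$

**Lemma 2.** *Let $U_1(t)=\frac12(1-t^2)\,\mathbb E[(1-T^2)\kappa''(tT)]$. On $[-r_1,r_1]$, the function $U$ is continuously differentiable and*
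$$U'(t)=\mathbb E[T\kappa'(tT)]+\frac{U_1'(t)}{d-1}+O(n^{-2}).$$

*Proof.* We have $U(t)=\mathbb E\,\kappa(u)$, where $u=tT+\sqrt{1-t^2}\sqrt{1-T^2}\,Z$ and $Z$ is one coordinate of $\xi$. The variable $Z$ is symmetric, with $\mathbb EZ^2=1/(d-1)$ and $\mathbb EZ^4\le3/n^2$.

Write $u=\langle x(t),x'\rangle$, where $x(t)$ moves along a meridian. Since $\partial_tx\perp x$, we have $|\partial_tu|\le C\|x-x'\|\le C\sqrt{1-u}$. By (2), $\partial_t\kappa(u)$ is uniformly bounded. For each $t$ we have $|u|<1$ almost surely, so dominated convergence shows that $U$ is $C^1$ with $U'=\mathbb E\,\partial_t\kappa(u)$.

When $|Z|\le(1-r)/2$, we have $|u|\le r_1$, so $\partial_t\kappa(u)$ has bounded derivatives in $Z$ up to order four. Together with the uniform bound, this shows that $\partial_t\kappa(u)$ differs from its cubic Taylor polynomial at $Z=0$ by at most $CZ^4$ for all $|Z|\le1$. Taking expectations proves the claim. ∎

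## B The structure of trained configurations

Write $x_i=t_ie+z_i$ with $z_i\perp e$. Put $s_i=\|z_i\|=\sqrt{1-t_i^2}$ and $G_{ij}=\langle z_i,z_j\rangle$.

**Lemma 3.** *Every $\kappa$-trained configuration satisfies $\sum_{i\ne j}G_{ij}^2\le CL^2$. Consequently, $\|G\|_{\rm op}\le CL$.*

*Proof.* Rows with $s_i=0$ vanish, so we ignore these indices.

*Step 1: $G$ is almost optimal given the $t_i$.* Let $G^*$ be any positive semidefinite matrix with diagonal $(s_i^2)$. We claim that
$$\sum_{i\ne j}\kappa(t_it_j+G_{ij})\le\sum_{i\ne j}\kappa(t_it_j+G^*_{ij})+1.\tag{8}$$
Since $d-1\ge n$, the matrix with rows $z_i$ can be written as $G^{1/2}O$, where $O$ has orthonormal rows. The rows of $((1-\eta)G+\eta G^*)^{1/2}O$, for $0\le\eta\le1$, define a continuous path of configurations with the same $t_i$.

By (7) and the convexity of $\kappa$, the loss is convex in $\eta$. So a local minimum at $\eta=0$ is a minimum along the whole path, which gives (8). If instead $\mathbf x$ is within $n^{-5}$ of the global minimum, (8) follows by direct comparison with $\eta=1$.

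*Step 2: a low-rank approximation.* Let $\Phi(t)=(\sqrt{j\kappa_j}\,t^{j-1})_{j\ge1}\in\ell^2$, and let $A$ be the matrix with rows $s_i\Phi(t_i)$. Then $M=AA^\top$ has entries $s_is_j\kappa'(t_it_j)$. By (2), $M_{ii}\le Cs_i$.

Consider the $O(L)$ intervals $\{2^{-l-1}<1\mp t\le2^{-l}\}$ with $0\le l\le\lceil2\log_2n\rceil$. If such an interval has half-length $\delta$, its center is at distance $3\delta$ from the unit circle. On the concentric disc of radius $2\delta$, we have $\|\Phi(t)\|^2=\kappa'(|t|^2)\le C\delta^{-1/2}$. For $t_i$ in the interval, we have $s_i^2\le8\delta$. Replacing $\Phi$ on this interval by its Taylor polynomial of degree $\lceil\log_2n\rceil$ therefore changes each corresponding row of $A$ by at most $C/n$.

The remaining rows have $1-|t_i|\le n^{-2}$, so their squared norm is at most $C/n$. We replace them by zero.

The resulting matrix $\tilde A$ has rank $O(L^2)$, and $\|A-\tilde A\|_F^2\le C$. The orthogonal projection $\Pi$ onto its column space satisfies
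$$\operatorname{Tr}\Pi\le CL^2,\qquad\operatorname{Tr}(M(\mathrm{Id}-\Pi))=\|(\mathrm{Id}-\Pi)A\|_F^2\le C.$$

*Step 3: a competitor.* Let $G^*_{ij}=s_is_j(\mathrm{Id}-\Pi+\operatorname{diag}\Pi)_{ij}$. This matrix is positive semidefinite with diagonal $(s_i^2)$, and
$$\sum_{i,j}\kappa'(t_it_j)G^*_{ij}=\operatorname{Tr}(M(\mathrm{Id}-\Pi))+\sum_iM_{ii}\Pi_{ii}\le CL^2.$$

Put $D(u,v)=\kappa(u+v)-\kappa(u)-\kappa'(u)v$. For $|u|<1$ and $|u+v|\le1$,
$$cv^2\le D(u,v)\le\frac{Cv^2}{(1-|u|)^2}.$$
The lower bound follows from (2). For the upper bound, use Cauchy's estimate for $\kappa''$ when $|v|\le(1-|u|)/2$, and bound the three terms of $D$ separately otherwise. Since $1-|t_it_j|\ge s_is_j$, we obtain
$$\sum_{i\ne j}D(t_it_j,G^*_{ij})\le C\sum_{i\ne j}\Pi_{ij}^2\le CL^2.$$

The matrices $G$ and $G^*$ have the same diagonal, so (8) now yields
$$\sum_{i,j}\kappa'(t_it_j)G_{ij}+c\sum_{i\ne j}G_{ij}^2\le CL^2.$$
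The first sum is the inner product of two positive semidefinite matrices, hence nonnegative. This proves the first claim. The second follows because the diagonal entries of $G$ are at most one. ∎

The rest of the argument derives a contradiction from the hypothesis
$$\mathbf x\text{ is }\kappa\text{-trained}\quad\text{and}\quad\mathcal W_1(\rho_{\mathbf x},\rho)\le L^{-21}.\tag{H}$$

**Lemma 4 (Balance of forces).** *Under (H), the function*
$$F(t)=\sum_jt_j\kappa'(tt_j)-n\,\mathbb E[T\kappa'(tT)]-\frac n{d-1}U_1'(t)-t\,Q(t^2)$$
*satisfies $\max_I|F|\le CL^8/n$.*

*Proof.* Let $v(t)=\sum_j\kappa'(tt_j)z_j$ and $V=[v]_I$. Both $v$ and $F$ are $O(n)$ on $\{|t|\le r_1\}$, so Lemma 1 applies to them.

*Step 1: selecting particles.* Define
$$q_i=\sum_{j\ne i}G_{ij}^2,\qquad m_i=\max_{t\in I}\big(\langle v(t),z_i\rangle^2+\langle v'(t),z_i\rangle^2\big).$$
By Lemma 3, $\sum_iq_i\le CL^2$, and $\sum_i\langle u,z_i\rangle^2\le CL\|u\|^2$ for every vector $u$. The inequality $\max_I\varphi^2\le C\int_I(\varphi^2+\varphi'^2)$ and Lemma 1 then give
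$$\sum_im_i\le CL\int_I\big(\|v\|^2+\|v'\|^2+\|v''\|^2\big)\le CL^9V^2.$$

Take a cell of the partition in Lemma 1, and the 1-Lipschitz tent function of height $h/2$ supported on it. Its integral against $\rho$ is at least $c_0h^2/4$. By (H), its integral against $\rho_{\mathbf x}$ is at least $c_0h^2/8$. The cell therefore contains at least $cn/L^2$ of the $t_i$.

In each cell, select an index minimizing $q_i/L^2+m_i/(L^9V^2)$. Every selected index satisfies
$$t_i\in I,\qquad q_i\le\frac{CL^4}n,\qquad m_i\le\frac{CL^{11}V^2}n.\tag{9}$$

*Step 2: stationarity.* Fix a selected $i$. For $j\ne i$ we have $|\langle x_i,x_j\rangle|\le r+o(1)$, so all the pair interactions involving $x_i$ are smooth. The Riemannian gradient of (7) in $x_i$ is twice the tangential part of
$$\sum_{j\ne i}\kappa'(\langle x_i,x_j\rangle)x_j-nU'(t_i)e.$$

We claim that this gradient has norm $\Gamma=O(1/n)$. It vanishes at a local minimizer. In the other case, Lemma 2 shows that the gradient varies by $O(1/n)$ when $x_i$ moves by at most $n^{-2}$. A geodesic descent step of length $n^{-2}$ thus lowers (7) by at least $(\Gamma-C/n)n^{-2}$. This cannot exceed $n^{-3}$, which proves the claim.

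For $j\ne i$, put
$$E_{ij}=\kappa'(t_it_j+G_{ij})-\kappa'(t_it_j)=\kappa''(t_it_j)G_{ij}+O(G_{ij}^2).$$
Absorbing the term $j=i$ into the Lagrange multiplier, we find a scalar $\gamma_i$ such that
$$\sum_j\kappa'(t_it_j)x_j+\sum_{j\ne i}E_{ij}x_j-nU'(t_i)e=\gamma_ix_i+O(1/n).\tag{10}$$

*Step 3: the noise component.* Projecting (10) onto $e^\perp$ gives
$$v(t_i)+\sum_{j\ne i}E_{ij}z_j=\gamma_iz_i+O(1/n).$$
Take the inner product with $z_i$. Since $s_i^2\ge1-r^2$ and $|E_{ij}|\le C|G_{ij}|$, we get
$$|\gamma_i|\le C(\sqrt{m_i}+q_i+1/n).\tag{11}$$
Also, $\|\sum_{j\ne i}E_{ij}z_j\|^2\le\|G\|_{\rm op}\sum_{j\ne i}E_{ij}^2\le CLq_i$. Together with (9) and (11), this gives
$$\|v(t_i)\|\le\frac{CL^{11/2}}{\sqrt n}\,V+\frac{CL^{5/2}}{\sqrt n}.$$
The selected $t_i$ meet every cell, so (6) bounds $V$ by a constant times the same right-hand side. For large $n$ the first term can be absorbed, and $V\le CL^{5/2}/\sqrt n$. Returning to (9) and (11), we conclude that
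$$\sqrt{m_i}+|\gamma_i|\le CL^8/n.$$

*Step 4: the signal component.* Since $G_{ii}=1-t_i^2$,
$$\sum_{j\ne i}E_{ij}t_j=\sum_{j\ne i}t_j\kappa''(t_it_j)G_{ij}+O(q_i)=\langle v'(t_i),z_i\rangle-t_iQ(t_i^2)+O(q_i).$$
The component of (10) along $e$, combined with Lemma 2, therefore reads
$$F(t_i)=\gamma_it_i-\langle v'(t_i),z_i\rangle+O(q_i+1/n)=O(L^8/n).$$
Applying (6) to $F$ completes the proof. ∎

## C Extrapolation to the poles

For $w\in J$, write $\phi_w(a)=(a-w)/(1-aw)$.

**Lemma 5.** *Let $\varepsilon=L^{14}/n$. There are $k\asymp L$ points $0=w_1<\dots<w_k=r^2$ such that the Blaschke product $B=\prod_l\phi_{w_l}$ has the following properties.*

*(a) $|B|\le\varepsilon$ on $J$, and $|B'(w_l)|\ge\varepsilon$ for every $l$.*

*(b) For each fixed $a_0<1$, $\max_{|a|\le a_0}|B(a)|$ is bounded by a negative power of $n$.*

*(c) The number $N=B'(1)$ satisfies $N\asymp L$. For $y=1+\zeta/N\in[1,r^{-2}]$, we have $0\le B(1/y)\le e^{-c\zeta}$. Moreover, $B(1/y)\to e^{-\zeta}$ as $n\to\infty$, uniformly for bounded $\zeta$.*

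*Proof.* Maximize
$$\varepsilon^{-k}\prod_{j<l}|\phi_{w_j}(w_l)|$$
over both $k\ge1$ and $w_1,\dots,w_k\in J$. Each factor of the product is at most $r^2<1$, so the maximum is attained. Since $\varepsilon<r^2$, a maximizer has $k\ge2$ distinct points. Moving the smallest point left, or the largest point right, increases the product. These two points are therefore $0$ and $r^2$.

Adding a point $a\in J$ cannot increase the objective, so $|B(a)|\le\varepsilon$. Removing $w_l$ cannot increase it either, so
$$(1-w_l^2)|B'(w_l)|=\prod_{j\ne l}|\phi_{w_j}(w_l)|\ge\varepsilon.$$
This proves (a), and it also shows that $r^{2(k-1)}\ge\varepsilon$. In the other direction, Chebyshev's lower bound for monic polynomials gives $\varepsilon\ge\max_{a\in J}\prod_l|a-w_l|\ge(r^2/4)^k$. Hence $k\asymp L$.

For (b), each factor has modulus at most $(a_0+r^2)/(1+a_0r^2)<1$ on $\{|a|\le a_0\}$.

For (c), we have $N=\sum_l(1+w_l)/(1-w_l)\asymp k$. On $[r^2,1]$ we have $0\le\phi_{w_l}(a)\le a$, so $0\le B(1/y)\le y^{-k}\le e^{-c\zeta}$. Finally, Taylor's formula gives $\log B(1/y)=-N(y-1)+O(k(y-1)^2)$ near $y=1$. ∎

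The next lemma turns the balance of forces on $I$ into a weighted count of the particles outside $I$.

**Lemma 6.** *Assume (H). Let $P(\zeta)$ be either $1$ or $\zeta-3/4$. Put $p(w)=P(N(w-1))$ and $R=\min\{2,1/r\}$. Define $\chi(a)=0$ for $a\in J$, and*
$$\chi(a)=\frac a\pi\int_{1/a}^{r^{-2}}\omega(ay)\,p(y)\,B(1/y)\,dy\qquad\text{for }r^2<a\le1.$$
*Then*
$$\sum_{j=1}^n\chi(t_j^2)=\frac1\pi\int_1^R\operatorname{Im}Q(y+i0)\,p(y)\,B(1/y)\,dy+O(L^{-2}).\tag{12}$$

*Proof.* With $F$ as in Lemma 4, let $f(w)=(F(\sqrt w)-F(-\sqrt w))/(2\sqrt w)$. Lemmas 1 and 4 give $\max_J|f|\le\max_I|F'|\le CL^{10}/n$. Explicitly,
$$f(w)=n\int t^2g(t^2w)\,d(\rho_{\mathbf x}-\rho)(t)-f_1(w)-Q(w).\tag{13}$$
Here $f_1$ comes from the term $\frac n{d-1}U_1'$. Since $|T|\le r$, it is holomorphic in $\{|w|<r^{-2}\}$ and bounded by $C$ on $\{|w|\le R\}$.

For $\varphi$ holomorphic in the unit disc, define
$$\Lambda[\varphi]=\sum_{l=1}^k\frac{\varphi(w_l)}{B'(w_l)}=\frac1{2\pi i}\oint_{|w|=r}\varphi(w)B(1/w)\,dw.$$
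The two expressions agree by the residue theorem, because $B(1/w)=1/B(w)$. We multiply (13) by $p$ and apply $\Lambda$ to each term. Write $p(w)=p_0+p_1w$, and note that $|p_0|+|p_1|\le CL$.

*The left-hand side.* By Lemma 5(a),
$$|\Lambda[pf]|\le\frac k\varepsilon\cdot CL\cdot\frac{L^{10}}n=O(L^{-2}).$$

*The terms $f_1$ and $Q$.* Move the contour to $|w|=R$, where $|B(1/w)|\le n^{-c}$ by Lemma 5(b). This gives $\Lambda[pf_1]=O(Ln^{-c})$. For $Q$, the contour wraps around the cut $[1,R]$, and the singularity at $1$ is integrable. Hence $\Lambda[pQ]$ equals the integral term in (12), up to $O(Ln^{-c})$.

*The particle term.* Write $B(a)=\sum_{j\ge1}\beta_ja^j$. The contour formula gives $\Lambda[w^j]=\beta_{j+1}$. For $a\in[0,1]$, it follows that
$$S(a):=\Lambda\Big[\frac{a\,p(w)}{1-aw}\Big]=p_0B(a)+p_1\Big(\frac{B(a)}a-\beta_1\Big)=p(1/a)B(a)-p_1\beta_1.$$
Decompose
$$S(a)=S_0(a)+\mathbf 1_{a>r^2}\,p(1/a)B(a).$$
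The function $S_0$ vanishes at $0$, equals $S$ on $J$, and is constant on $[r^2,1]$. It is continuous because $B(r^2)=0$. By Lemmas 1 and 5(a), $|B'|+|B''|\le CL^4\varepsilon$ on $J$. Since $B(a)/a=\int_0^1B'(\eta a)\,d\eta$, the Lipschitz constant of $S_0$ is at most $CL^5\varepsilon$.

Now (3) and a change of variables give
$$\Lambda[p(w)\,a\,g(aw)]=\frac1\pi\int_1^\infty\omega(y)S(a/y)\,dy=\psi(a)+\chi(a),$$
where $\psi(a)=\frac1\pi\int_1^\infty\omega(y)S_0(a/y)\,dy$. Because $\frac1\pi\int_1^\infty\omega(y)\,dy/y=g(0)$, the Lipschitz constant of $\psi$ is also at most $CL^5\varepsilon$. By (H),
$$n\Big|\int\psi(t^2)\,d(\rho_{\mathbf x}-\rho)(t)\Big|\le CnL^5\varepsilon L^{-21}=O(L^{-2}).$$
Finally, $\chi(t^2)$ vanishes on the support of $\rho$. The particle term thus contributes $\sum_j\chi(t_j^2)+O(L^{-2})$, and (12) follows. ∎

## D Proofs of Section 4

**Lemma 7.** *Every configuration satisfies $d_{\mathcal F_1}(\mu_{\mathbf x},\nu_d)\ge\mathcal W_1(\rho_{\mathbf x},\rho)^2/17$ and $\mathcal W_1(\rho_{\mathbf x},\rho)\ge c/n^2$.*

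*Proof.* Write $\eta=d_{\mathcal F_1}(\mu_{\mathbf x},\nu_d)$ and $W=\mathcal W_1(\rho_{\mathbf x},\rho)$. Some open subinterval of $I$ of length $2r/(n+1)$ contains no $t_i$. Testing with a tent function on it gives $W\ge c/n^2$.

For $|b|\le1$, the neuron $\theta=(e,-b)/\sqrt{1+b^2}$ shows that $|\int(t-b)_+\,d(\rho_{\mathbf x}-\rho)|\le\sqrt2\,\eta$. Let $\varphi$ be 1-Lipschitz on $\mathbb R$, and let $\varphi_\delta(t)$ be its average over $[t-\delta,t+\delta]$. Then $|\varphi-\varphi_\delta|\le\delta/2$, $|\varphi_\delta'|\le1$ and $|\varphi_\delta''|\le1/\delta$. On $[-1,1]$,
$$\varphi_\delta(t)=\varphi_\delta(-1)+\varphi_\delta'(-1)(t+1)_++\int_{-1}^1\varphi_\delta''(b)(t-b)_+\,db.$$
Kantorovich duality gives $W\le\delta+\sqrt2\,\eta(1+2/\delta)$. Taking $\delta=W/2\le1$ yields $\eta\ge W^2/(12\sqrt2)$. ∎

**Proof of Theorem 1.** (a) Suppose that (H) holds with $\kappa=\kappa_{\rm R}$, and apply Lemma 6 with $P=1$. The left-hand side of (12) is nonnegative, because $\omega\ge0$ and $B\ge0$ on $[r^2,1]$. By (4) and Lemma 5(c), the integral term on the right is at most
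$$-c\int_1^{1+1/N}\sqrt{y-1}\,dy\le-cL^{-3/2}.$$
This contradicts (12) once $n\ge n_0(r,c_0)$. Hence every trained configuration has $\mathcal W_1(\rho_{\mathbf x},\rho)>L^{-21}$ when $n\ge n_0$. Lemma 7 covers $2\le n<n_0$ after adjusting $c$, and it also gives the second bound in (1).

(b) Let the $x_i$ be independent samples from $\nu_d$, and let $\epsilon_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of two, so
$$\mathbb E\,d_{\mathcal F_1}(\mu_{\mathbf x},\nu_d)\le\frac4n\,\mathbb E\Big\|\sum_i\epsilon_i\,(x_i,1)\Big\|\le4\sqrt{2/n}.$$
A global minimizer does at least as well as this expectation. ∎

**Proof of Proposition 1.** We use only (2), so the proof applies to both kernels. Independent samples have expected loss $(\kappa(1)-\iint\kappa\,d\nu_d\,d\nu_d)/n\le C/n$. A global minimizer therefore satisfies
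$$\mathcal E_\kappa(\mathbf x)=\sum_{j\ge1}\kappa_j\Big\|\int x^{\otimes j}\,d(\mu_{\mathbf x}-\nu_d)\Big\|^2\le\frac Cn.\tag{14}$$
By (2), the $j$-th moments of $\mu_{\mathbf x}$ and $\nu_d$ along any direction differ by at most $C^j/\sqrt n$.

By Jackson's theorem, a 1-Lipschitz function on $[-1,1]$ vanishing at $0$ is within $C/l$ of a polynomial of degree $l$. This polynomial is bounded by $C$ on $[-1,1]$, so its coefficients are at most $C^l$. It follows that
$$\overline{\mathcal W}_{1,1}(\mu_{\mathbf x},\nu_d)\le C/l+C^l/\sqrt n.$$
Taking $l=\lfloor c\log n\rfloor$ gives the bound $C/\log n$. Each neuron is a 1-Lipschitz function of a projection, so $d_{\mathcal F_1}\le\overline{\mathcal W}_{1,1}$.

It remains to bound the loss from below. The second-moment estimate gives $\frac1n\sum_is_i^2\ge1-r^2-C/\sqrt n\ge c$. Project the fourth-order moment tensors in (14) onto $(e^\perp)^{\otimes4}$. The projected tensor of $\mu_{\mathbf x}$ has squared norm
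$$n^{-2}\sum_{i,j}G_{ij}^4\ge n^{-2}\sum_is_i^8\ge c/n.$$
The projected tensor of $\nu_d$ has squared norm at most $\mathbb EZ^4\le3/n^2$. Since $\kappa_4>0$, we get $\mathcal E_\kappa(\mathbf x)\ge c/n$ for large $n$. ∎

## E Proofs of Section 5

**Proof of Theorem 2.** Proposition 1 was proved above for both kernels. By Lemma 7, it suffices to show that (H) fails for $\kappa=\kappa_{\rm E}$ and all large $n$. Suppose that it holds. We evaluate the two sides of (12) after multiplying by $\sqrt{2\pi N}$. We will use that every affine function $P$ satisfies
$$\int_0^\infty\zeta^{-1/2}P(\zeta)e^{-\zeta}\,d\zeta=\sqrt\pi\,P(1/2).$$

On the right-hand side, substitute $y=1+\zeta/N$. By (5), Lemma 5(c) and dominated convergence,
$$\sqrt{2\pi N}\sum_j\chi(t_j^2)=\frac{P(1/2)}{\sqrt2}+o(1).\tag{15}$$

For each particle with $t_j^2>r^2$, define $\lambda_j\ge0$ by $t_j^{-2}=1+\lambda_j/N$. This number measures its distance to the nearest pole. In the definition of $\chi(t_j^2)$, substitute $y=(1+\lambda_j/N)(1+\zeta/N)$. By (5), $\omega(1+\zeta/N)\le\sqrt{N/(2\zeta)}$, and the ratio of the two sides tends to one for fixed $\zeta$. Dominated convergence gives
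$$\sqrt{2\pi N}\,\chi(t_j^2)=e^{-\lambda_j}P(\lambda_j+1/2)+o(1),\qquad\text{uniformly for }\lambda_j\in[0,1].\tag{16}$$

First take $P=1$. Every term of the sum in (15) is nonnegative. Since $e^{-1/3}>1/\sqrt2$, equation (16) shows that a single particle with $\lambda_j\le1/3$ would already exceed the total. Hence $\lambda_j>1/3$ for every particle with $t_j^2>r^2$.

Now take $P(\zeta)=\zeta-3/4$. We check that every term of the sum is again nonnegative:

- If $t_j^2\le r^2$, then $\chi(t_j^2)=0$.
- If $1/3<\lambda_j\le1$, the right-hand side of (16) is $e^{-\lambda_j}(\lambda_j-1/4)+o(1)$, which is positive for large $n$.
- If $\lambda_j>1$, then $p(y)>0$ for all $y\ge t_j^{-2}$, so the integrand defining $\chi(t_j^2)$ is nonnegative.

The right-hand side of (15), however, tends to $-1/(4\sqrt2)<0$. This contradiction completes the proof. ∎
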